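\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Rs}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\dv}{\nabla\!\cdot\!}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Exceptional Sets in Reach-avoid Verification\\ using Lyapunov Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Lyapunov density verifies a reach-avoid property outside an unspecified set of initial states of measure zero. In this paper we ask how large this exceptional set can be for a $\mathcal{C}^2$ vector field on $\R^n$, under each of two conditions proposed by Xue. Firstly, we consider the condition with one density. If its multiplier exceeds the sum of the $n-d$ largest eigenvalues of the symmetrized Jacobian, the exceptional set has zero $d$-dimensional Hausdorff measure. The known weak and strong verification results are the cases $d=n$ and $d=0$. For systems with nondegenerate equilibria, the supremum of the possible dimensions is $d$ if $d>2$, but $1$ if $1<d\le2$ and $0$ if $0<d\le 1$. Then, we consider the condition with two densities. It makes the target hitting time locally square integrable, and the exceptional set null for the gauge $r^n\log^2(1/r)$. The first exponent $2$ is optimal already for planar polynomial systems, and the second is optimal for smooth systems with $n\ge5$. Finally, two polynomial examples illustrate the results.
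\end{abstract}

\section{Introduction}
A reach-avoid property requires a system to arrive at a target set without first leaving a safe set. It fails as soon as one initial state lies on the stable manifold of a saddle that it approaches without meeting the target. For this reason Prajna and Rantzer \cite{prajna} used Lyapunov densities to verify a \emph{weak} property, which concerns almost all initial states, in place of the \emph{strong} property, which concerns all of them.

Xue \cite{xue} relaxed their condition in two ways. The first condition uses one density $\rho$ and a multiplier $\lambda$, with $\dv(\rho f)\ge\lambda\rho$. It gives the weak property if $\lambda>0$ and the strong property if $\lambda>\dv f$. The second condition allows $\lambda=0$ at the price of a second density.

Knowing that the failing states have measure zero is often not enough. If a vehicle always starts at rest, its initial states form a null set themselves. If the initial state is known only up to an error $\epsilon$, what matters is the $\epsilon$-neighborhood of the failing states. In this paper we therefore ask how large the exceptional set of a density can be. In particular, what does a multiplier between $0$ and $\dv f$ certify, and what is lost by passing from one density to two?

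Our contributions, for $\mathcal{C}^2$ vector fields on $\R^n$, are as follows.
\begin{enumerate}
\item The thresholds $0$ and $\dv f$ are the ends of a scale of explicit thresholds $\sigma_{n-d}$, $0\le d\le n$. A multiplier above $\sigma_{n-d}$ gives an exceptional set of zero $d$-dimensional measure (Theorem \ref{th:one}). For $d>2$ the dimension $d$ cannot be lowered. For $d\le2$ and nondegenerate equilibria it drops to $1$ or $0$, and these values are attained (Theorems \ref{th:gap} and \ref{th:sharp1}).
\item Two densities give an explicit bound on the second moment of the hitting time, and an exceptional set that is null for the gauge $r^n\log^2(1/r)$ (Theorem \ref{th:two}). No higher moment need be finite (Example \ref{ex:plane}). For smooth systems the exceptional set can have dimension $n$ when $n\ge3$, and the power of the logarithm is optimal when $n\ge5$ (Theorem \ref{th:sharp2}).
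\end{enumerate}

\subsection*{Related Work}
Lyapunov densities go back to Rantzer \cite{rantzer}. Extensions and converse results can be found in \cite{karabacak,masubuchi}. These works, like \cite{prajna,xue}, measure the exceptional set by Lebesgue measure. We are not aware of a finer estimate for a density certificate.

Dimension estimates for compact invariant, or negatively invariant, sets form a large subject. It starts with Douady and Oesterl\'e \cite{douady}, and Lyapunov functions were brought into it by Leonov; see \cite{leonov,noack}. Recent developments include contraction of Hausdorff measures \cite{matveev} and sum-of-squares computation of the Lyapunov dimension \cite{parker}. Stable sets of hyperbolic sets are treated in \cite{shafikov}. If $\rho$ is bounded away from zero on the exceptional set, Theorem \ref{th:one} is essentially Leonov's estimate for the reversed flow, with $\log\rho$ as the Lyapunov function. In general, however, the exceptional set is not compact and $\rho$ may tend to zero along its trajectories. We handle this by combining the covering of \cite{douady} with Pliss's selection of good times \cite{pliss}. With two densities, volumes may grow only linearly, and these methods do not apply.

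The drop in Theorem \ref{th:gap} has a precedent in the theory of uniformly area-contracting flows \cite{smith,li}. Single trajectories that expand transversally to the flow are studied in \cite{araujo}. Our proof uses the transversal estimate of Hartman and Olech \cite{hartman} and Liao's rescaling by the speed of the flow (see \cite{gan}). The construction for Theorem \ref{th:sharp2} is a slowly expanding relative of the nowhere differentiable invariant graphs in \cite{kaplan}.

\section{Preliminaries}
We write $Df$ for the Jacobian matrix of $f$, $\dv f$ for its divergence, $\vol$ for Lebesgue measure, $\Hm^d$ for $d$-dimensional Hausdorff measure and $\dim_H$ for Hausdorff dimension. The Hausdorff measure with gauge $r^n\log^p(1/r)$ is denoted by $\Hm^{n,p}$. If $E\subseteq\R^n$ and $\Hm^{n,p}(E)>0$, then $\dim_HE=n$ and $\Hm^{n,p'}(E)=\infty$ for all $p'>p$.

\subsection{Problem Statement}
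We consider the system
\begin{equation}\label{sys}
\dot x=f(x),\qquad f\in\mathcal{C}^2(\R^n,\R^n),
\end{equation}
with a bounded open safe set $\X$, an open initial set $\X_0\subseteq\X$ and a compact target set $\X_r\subseteq\X$. We call these data a \emph{problem}, and put $\K=\overline{\X\setminus\X_r}$.

Only the values of $f$ near $\overline\X$ matter. Hence we may assume that $|f|$, $\|Df\|$ and $\|D^2f\|$ are bounded on $\R^n$ by some $L>0$. The flow $\phi_t$ is then defined for all $t\in\R$. Its Jacobian determinant and the target hitting time are
\begin{align*}
J_t(x)&=\det D\phi_t(x)=\exp\int_0^t\dv f(\phi_ux)\,du,\\
\tau(x)&=\inf\{t\ge0\mid\phi_tx\in\X_r\}\in[0,\infty].
\end{align*}

\begin{definition}
A state $x$ \emph{succeeds} if $\tau(x)<\infty$ and $\phi_tx\in\X$ for $0\le t\le\tau(x)$. The strong (weak) reach-avoid property holds if all (almost all) states in $\X_0$ succeed.
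\end{definition}

\subsection{Conditions for Reach-avoid Verification}
We recall the two conditions of \cite{xue}. In both, $\lambda$ is a continuous function on $\K$.

\begin{proposition}[Theorem 1 and Corollary 1, \cite{xue}]\label{pr:one}
Suppose that $\rho\in\mathcal{C}^1(\overline\X)$ satisfies
\begin{equation}\label{A}
\begin{cases}
\rho>0&\text{on }\X_0,\\
\dv(\rho f)\ge\lambda\rho&\text{on }\K,\\
\rho\le0&\text{on }\partial\X.
\end{cases}
\end{equation}
If $\lambda>0$ on $\K$, the weak property holds. If $\lambda>\dv f$ on $\K$, the strong property holds.
\end{proposition}

\begin{proposition}[Theorem 2, \cite{xue}]
The weak property holds if $\rho_1,\rho_2\in\mathcal{C}^1(\overline\X)$ satisfy
\begin{equation}\label{B}
\begin{cases}
\text{\eqref{A} with $\rho=\rho_1$ and $\lambda\ge0$},\\
\dv(\rho_2f)\ge\rho_1\quad\text{on }\K.
\end{cases}
\end{equation}
\end{proposition}

\begin{definition}[Exceptional Set]
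Let $\Rs=\{x\in\X\mid\rho(x)>0\}$, where $\rho=\rho_1$ in the case of \eqref{B}. The exceptional set is $Z=\{x\in\Rs\mid\tau(x)=\infty\}$.
\end{definition}

The next lemma is implicit in \cite{xue}. It shows that $Z$ is forward invariant and consists exactly of the states in $\Rs\supseteq\X_0$ that do not succeed.

\begin{lemma}\label{le:jac}
Let $\rho$ satisfy \eqref{A}, with $\lambda$ of any sign. If $x\in\Rs$ and $0\le t<\tau(x)$, then $\phi_tx\in\Rs\setminus\X_r$ and
\[\rho(\phi_tx)J_t(x)\ge\rho(x)\exp\int_0^t\lambda(\phi_ux)\,du.\]
\end{lemma}
\begin{proof}
Every $\mathcal{C}^1$ function $\rho$ satisfies
\begin{equation}\label{liou}
\tfrac{d}{dt}\big[\rho(\phi_tx)J_t(x)\big]=\dv(\rho f)(\phi_tx)\,J_t(x).
\end{equation}
By Gr\"onwall's inequality, the estimate holds while the trajectory is in $\K$. Thus $\rho$ stays positive, and $\partial\X$ is not reached before time $\tau(x)$.
\end{proof}

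\section{Size of the Exceptional Set}
In this section we bound $Z$ first under condition \eqref{A} and then under condition \eqref{B}. Afterwards, we show in what sense the bounds are sharp.

\subsection{One Density}
Let $\alpha_1(x)\ge\dots\ge\alpha_n(x)$ be the eigenvalues of $\frac12(Df(x)+Df(x)^\top)$. Put $\sigma_s=\alpha_1+\dots+\alpha_s$ for $s=0,\dots,n$, and interpolate linearly in $s$ between consecutive integers. Thus $\sigma_0=0$ and $\sigma_n=\dv f$. The function
\[\beta_d=\dv f-\sigma_{n-d}\]
is the interpolated sum of the $d$ smallest eigenvalues. Hence $\beta_d/d$ is nondecreasing in $d$.

\begin{theorem}\label{th:one}
Let $0\le d\le n$. If $\rho$ satisfies \eqref{A} with
\begin{equation}\label{thr}
\lambda>\sigma_{n-d}\quad\text{on }\K,
\end{equation}
then $\Hm^d(Z)=0$.
\end{theorem}
\begin{proof}
Let $\eta=\min_\K(\lambda-\sigma_{n-d})>0$. By Lemma \ref{le:jac}, every $x\in Z$ satisfies
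\begin{equation}\label{grow}
\int_0^t\beta_d(\phi_ux)\,du\ge\eta t-\log\frac{\max\rho}{\rho(x)},\quad\forall t\ge0.
\end{equation}
If $d=0$, then $\beta_d=0$ and so $Z=\emptyset$. Otherwise write $d=m+\kappa$ with $m$ an integer and $0<\kappa\le1$.

We first describe one covering step. Let $C_n=(8\sqrt n)^n$, fix $T$ with $C_ne^{1-\eta T/2}\le\frac12$, and put
\[b(y)=\int_0^T\beta_d(\phi_{-u}y)\,du.\]
Let $a_1\ge\dots\ge a_n$ be the singular values of $D\phi_{-T}(y)$. Under the linearized reversed flow, the logarithmic growth rate of an $i$-dimensional volume is the trace of $-Df$ on an $i$-plane, which is at most $-\beta_i$. Interpolating between $i=m$ and $i=m+1$ gives
\[a_1\cdots a_ma_{m+1}^\kappa\le e^{-b(y)}.\]
By compactness there is $r_0>0$ such that, for $y\in\K$ and $|y'-y|\le r_0$, we have $|b(y')-b(y)|\le1$ and
\[|D\phi_{-T}(y)^{-1}(\phi_{-T}y'-\phi_{-T}y)|\le2|y'-y|.\]
Let $Q$ be a cube of diameter $r\le r_0$ that meets $\K$, and choose $y_Q\in Q\cap\K$. With the $a_i$ taken at $y_Q$, the set $\phi_{-T}Q$ lies in a box with sides $4ra_i$. This box is covered by at most $\prod_{i\le m}(2a_i/a_{m+1})$ cubes $Q'$ of side $4ra_{m+1}$, which we call the children of $Q$. They satisfy
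\begin{equation}\label{child}
\sum_{Q'}(\diam Q')^d\le C_ne^{-b(y_Q)}(\diam Q)^d.
\end{equation}

Next, we iterate. Let $\mathcal F_0$ be a cover of $\K$ by $N_0$ cubes of diameter $r_0$ that meet $\K$, each with weight $w_Q=1$. A child $Q'$ of $Q\in\mathcal F_j$ receives the weight $w_{Q'}=C_ne^{-b(y_Q)}w_Q$. It is kept in $\mathcal F_{j+1}$ if it meets $\K$ and $w_{Q'}\le2^{-j-1}$. By \eqref{child} and induction, kept cubes satisfy $(\diam Q)^d\le w_Qr_0^d\le r_0^d$, so the construction can continue. Again by \eqref{child}, the sum of $(\diam Q)^d/w_Q$ over $\mathcal F_j$ does not increase with $j$. Therefore
\begin{equation}\label{sumF}
\sum_{Q\in\mathcal F_k}(\diam Q)^d\le2^{-k}N_0r_0^d.
\end{equation}

Finally, let $x\in Z$. By \eqref{grow}, the sequence $\int_0^{kT}\beta_d(\phi_ux)\,du-k\eta T/2$ tends to infinity. Hence it exceeds all its earlier terms for infinitely many $k$. For such a $k$, the point $y=\phi_{kT}x$ satisfies
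\[\sum_{0\le i<j}b(\phi_{-iT}y)\ge j\eta T/2,\quad 0\le j\le k.\]
Start from a cube of $\mathcal F_0$ containing $y$, and choose successive children containing the points $\phi_{-jT}y\in\K$. The $j$th has weight at most $C_n^je^{j-j\eta T/2}\le2^{-j}$, so it is kept. Thus $x$ is covered by $\mathcal F_k$.

Consequently, $\bigcup_{k\ge k_0}\mathcal F_k$ covers $Z$ for every $k_0$, and \eqref{sumF} gives $\Hm^d(Z)=0$.
\end{proof}

The cases $d=n$ and $d=0$ are the two statements of Proposition \ref{pr:one}. Condition \eqref{thr} does not involve $\rho$. The semi-definite program of \cite{xue} therefore verifies the intermediate statements too, once a suitable polynomial $\lambda$ is chosen. For integer $d$, it then shows that almost every point of \emph{every} $d$-dimensional submanifold of $\X_0$ succeeds. Even an arbitrary positive multiplier gives more than measure zero.

\begin{corollary}\label{co:dim}
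Suppose that \eqref{A} holds with $\lambda\ge\lambda_0>0$, and that $\alpha_1\le\bar\alpha$ on $\K$, where $\bar\alpha>0$. Then $\dim_HZ\le\max\{0,n-\lambda_0/\bar\alpha\}<n$.
\end{corollary}
\begin{proof}
If $0\le s\le n$ and $s<\lambda_0/\bar\alpha$, then $\sigma_s\le s\bar\alpha<\lambda$. Apply Theorem \ref{th:one} with $d=n-s$.
\end{proof}

For $d\le2$ the conclusion of Theorem \ref{th:one} improves by itself. We call an equilibrium \emph{nondegenerate} if $Df$ is invertible there.

\begin{theorem}\label{th:gap}
In the setting of Theorem \ref{th:one}, suppose that all equilibria in $\K$ are nondegenerate. If $d\le1$, then $Z$ is finite. If $1<d\le2$, then $\dim_HZ\le1$.
\end{theorem}
\begin{proof}
There are finitely many equilibria in $\K$. If $d\le1$, the forward invariant set $Z$ has zero length, so it consists of equilibria.

Let $1<d\le2$, and let $x\in Z$ with $f(x)\ne0$. Since $\beta_2\ge2\beta_d/d$ and $|f|\le L$, \eqref{grow} shows that
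\[\Psi(t)=\int_0^t\beta_2(\phi_ux)\,du-2\log|f(\phi_tx)|-\frac{\eta t}2\]
tends to infinity. Hence there are arbitrarily large \emph{record times} $t$, at which $\Psi(t)=\max_{[0,t]}\Psi$.

We first show that there is $q_0>0$, independent of $x$, with the following property. If $t$ is a record time and $|p-\phi_tx|\le q_0|f(\phi_tx)|$, then
\begin{equation}\label{tube}
\dist\big(x,\{\phi_sp\mid|s|\le2t+1\}\big)\le Le^{-\eta t/4}.
\end{equation}
Put $g=-f$ and $y(u)=\phi_{t-u}x$. Let $q_0\le1/(8L)$. On the ball of radius $4q_0|g(y(0))|$ about $y(0)$, the field $g$ differs from $g(y(0))$ by at most $|g(y(0))|/2$. So, by moving $p$ along its trajectory for a time at most $2q_0$ in either direction, we obtain a point $p'$ of this ball with $p'-y(0)\perp g(y(0))$.

We choose $s(u)$, with $s(0)=0$, so that $\xi(u)=\phi_{-s(u)}p'-y(u)$ stays orthogonal to $g(y(u))$. With $q=|\xi|/|g(y)|$, this amounts to the equation
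\[\dot s=\frac{|g(y)|^2-\langle\xi,Dg(y)g(y)\rangle}{\langle g(y+\xi),g(y)\rangle}=1+O(q),\]
which is solvable while $q$ is small. Here and below the constants depend only on $L$. By orthogonality,
\begin{align*}
\langle\xi,\dot\xi\rangle&=\dot s\,\langle\xi,g(y+\xi)-g(y)\rangle\\
&=\langle\xi,Dg(y)\xi\rangle+O(q)|\xi|^2.
\end{align*}
Thus $\xi$ vanishes either identically or nowhere, and we may assume the latter. Also $\frac12\frac d{du}|g(y)|^2=\langle g(y),Dg(y)g(y)\rangle$. The Rayleigh quotients of $Dg$ in two orthogonal directions add up to at most $-\beta_2$. Therefore $\frac d{du}\log(|\xi||g(y)|)\le-\beta_2(y)+Cq$, that is,
\[\frac d{du}\log q\le\frac d{du}\Psi(t-u)-\frac\eta2+Cq.\]
Take $q_0\le\frac15$ so small that $q\le5q_0$ implies $Cq\le\eta/4$ and $0<\dot s\le2$. Since $q(0)\le4q_0$ and $\Psi(t-u)\le\Psi(t)$, we get $q(u)\le4q_0e^{-\eta u/4}$ as long as $q\le5q_0$, and hence on all of $[0,t]$. Taking $u=t$ proves \eqref{tube}.

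Next, we count the points $p$ that are needed. For small $\epsilon$, nondegeneracy places the set $\{y\in\K\mid\epsilon\le|f(y)|\le2\epsilon\}$ within distance $O(\epsilon)$ of the equilibria. So it has a $q_0\epsilon$-net whose size is bounded independently of $\epsilon$. Summing over dyadic $\epsilon$ gives sets $P_k$ of $O(k)$ points such that every $y\in\K$ with $|f(y)|\ge e^{-(L+1)k}$ is within $q_0|f(y)|$ of $P_k$.

Since $|f(\phi_tx)|\ge e^{-Lt}|f(x)|$, this applies to $y=\phi_tx$ and $k=\lceil t\rceil$ for all large record times $t$. By \eqref{tube}, for infinitely many $k$ the point $x$ lies within $O(e^{-\eta k/4})$ of
\[\{\phi_sp\mid p\in P_k,\ |s|\le2k+1\}.\]
This set does not depend on $x$, and it consists of $O(k)$ arcs of length $O(k)$. Its neighborhood is covered by $O(k^2e^{\eta k/4})$ balls of radius $O(e^{-\eta k/4})$. For every $d'>1$ the series $\sum_kk^2e^{(1-d')\eta k/4}$ converges, so $\Hm^{d'}(Z)=0$.
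\end{proof}

\subsection{Two Densities}
In this subsection we assume \eqref{B}. For $c>0$ let
\[\Rs_c=\{x\in\X\mid\rho_1(x)\ge c\},\qquad Z_c=Z\cap\Rs_c.\]
The sets $\Rs_c$ are compact and exhaust $\Rs$. Condition \eqref{B} forces only linear growth of $J_t$, and the argument of \cite{xue} gives $\vol\{x\in\Rs_c\mid\tau(x)>t\}=O(1/t)$. One more power of $t$ can be gained, because the images of the surviving states at different times cannot overlap much. The following lemma makes this precise.

\begin{lemma}\label{le:sq}
Let $N,\Omega\subseteq\R^n$ and $\theta:N\to[0,\infty]$ be Borel, and let $\mu>0$. Suppose that for each $x\in N$ there are $\mathcal{C}^1$ functions $a,b$ such that, for $0\le t<\theta(x)$,
\begin{gather*}
\phi_tx\in\Omega,\quad\dot a\ge0,\quad\dot b\ge a,\quad|b(t)|\le\mu J_t(x),\\
a(t)\ge J_t(x)\quad\text{whenever }\phi_tx\in N.
\end{gather*}
Then $\int_N\theta^2\,dx\le12\mu^2\vol\Omega$.
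\end{lemma}
\begin{proof}
For $y\in\Omega$ put $j(u)=J_{-u}(y)$ and
\[S(y)=\{u\ge2\mu\mid\phi_{-u}y\in N,\ \theta(\phi_{-u}y)>u\}.\]
We first show that
\begin{equation}\label{kac}
\int_{S(y)}u\,j(u)\,du\le4\mu^2.
\end{equation}
Write $S=S(y)$, take $T\in S$, and let $a,b$ belong to $x=\phi_{-T}y$. On $[0,T]$ define
\[A(u)=\frac{a(T-u)}{J_T(x)},\qquad B(u)=\frac{b(T-u)}{J_T(x)}.\]
Note that $j(u)=J_{T-u}(x)/J_T(x)$ and $a(0)\ge1$. Hence $A$ is positive and nonincreasing, $-\dot B\ge A$ and $|B|\le\mu j$. Moreover, $j\le A$ on $S\cap[0,T]$. It follows that
\begin{equation}\label{tail}
\int_u^TA\le B(u)-B(T)\le\mu j(u)+\mu A(T).
\end{equation}
Since $T\ge2\mu$, we have $\mu A(T)\le\frac12\int_0^TA$. So \eqref{tail} with $u=0$ gives $\int_0^TA\le2\mu$.

For $u\in S\cap[0,T]$, \eqref{tail} gives $\int_u^TA\le2\mu A(u)$. Given $v\in[0,T]$, let $u$ approach the infimum of $S\cap[v,T]$ within this set. We obtain
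\[\int_{S\cap[v,T]}j\le2\mu A(v).\]
Integration over $v\in[0,T]$ yields $\int_{S\cap[0,T]}u\,j(u)\,du\le4\mu^2$. Letting $T$ approach $\sup S$ proves \eqref{kac}.

Now the substitution $y=\phi_ux$ gives
\begin{align*}
\int_N(\theta^2-4\mu^2)_+\,dx&=\int_{2\mu}^\infty2u\vol\{\theta>u\}\,du\\
&=\int_\Omega\int_{S(y)}2uJ_{-u}(y)\,du\,dy,
\end{align*}
which is at most $8\mu^2\vol\Omega$. Since $\{\theta>0\}\subseteq\Omega$, the conclusion follows.
\end{proof}

\begin{theorem}\label{th:two}
Let $\rho_1,\rho_2$ satisfy \eqref{B}, let $M>0$ bound $|\rho_2|$ on $\overline\X$, and let $c>0$. Then
\begin{equation}\label{moment}
\int_{\Rs_c}\tau(x)^2\,dx\le12\,(M/c)^2\vol\X,
\end{equation}
and, as $\epsilon\to0$,
\begin{equation}\label{mink}
\vol\{x\mid\dist(x,Z_c)<\epsilon\}=o\big(\log^{-2}(1/\epsilon)\big).
\end{equation}
Moreover, $\Hm^{n,2}(Z)=0$.
\end{theorem}
\begin{proof}
For \eqref{moment}, take $N=\Rs_c$, $\Omega=\X$, $\theta=\tau$, $\mu=M/c$ and
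\[(a,b)=c^{-1}J_t(x)\,\big(\rho_1(\phi_tx),\rho_2(\phi_tx)\big).\]
The hypotheses of Lemma \ref{le:sq} follow from Lemma \ref{le:jac} and \eqref{liou}.

For \eqref{mink} we may assume $Z_c\ne\emptyset$. A trajectory close to $Z_c$ may enter the target, where the differential inequalities are not available. We therefore borrow $a$ and $b$ from a nearby exceptional trajectory.

Choose $\delta>0$ such that the $2\delta$-neighborhood of $\Rs_c$ lies in $\Rs_{c/2}$ and $\delta\operatorname{Lip}(\dv f)\le L\log2$. Let $N_\epsilon$ be the set in \eqref{mink}, let $N=N_\delta$, and let $\Omega$ be the $\delta$-neighborhood of $\X$. For $h>0$ put
\[\theta(x)=\frac1L\Big(\log\frac\delta{\dist(x,Z_c)+h}\Big)_+.\]
Given $x\in N$, choose $z\in Z_c$ with $|x-z|<\dist(x,Z_c)+h$. For $0\le t<\theta(x)$ we have
\[|\phi_tx-\phi_tz|\le\delta e^{-L(\theta(x)-t)}.\]
Integrating $\dv f$ along both trajectories gives $\frac12\le J_t(x)/J_t(z)\le2$. If in addition $\phi_tx\in N$, then $\rho_1(\phi_tz)\ge c/2$. Thus Lemma \ref{le:sq} applies with $\mu=8M/c$ and
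\[(a,b)=4c^{-1}J_t(z)\,\big(\rho_1(\phi_tz),\rho_2(\phi_tz)\big).\]
Letting $h\to0$, we find that $\log^2(\delta/\dist(x,Z_c))$ is integrable over $N$. In particular $\overline{Z_c}$ is null, and the integral over $N_\epsilon$ tends to zero with $\epsilon$. This integral is at least $\log^2(\delta/\epsilon)\vol N_\epsilon$, which proves \eqref{mink}.

A maximal $2\epsilon$-separated subset of $Z_c$ has $O(\epsilon^{-n}\vol N_\epsilon)$ points, and the balls of radius $2\epsilon$ about them cover $Z_c$. Hence $\Hm^{n,2}(Z_c)=0$. Finally, $Z=\bigcup_kZ_{1/k}$.
\end{proof}

\subsection{Sharpness}
The constructions in this subsection are made on a bounded open set $U$. The following observation turns them into problems.

\begin{lemma}\label{le:real}
Let $f$ and the densities be smooth near $\overline U$. Suppose that they satisfy the differential inequalities of \eqref{A}, or of \eqref{B}, on $\overline U$, and that $\rho$ (respectively $\rho_1$) is positive on $U$. Then they extend smoothly to a problem with $\X_0=U$ that satisfies the same condition, and $Z$ is the set of states whose forward trajectories stay in $U$. On $\K\setminus\overline U$ there are no equilibria, and $\lambda$ can be any positive constant.
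\end{lemma}
\begin{proof}
Choose open balls $B\supset\overline U$ and $\X\supset\overline B$, and put $\X_r=\overline B\setminus U$. Then $\K=\overline U\cup(\overline\X\setminus B)$. Using a cutoff function, extend the data so that outside $B$ the densities vanish and $f$ is a nonzero constant. A trajectory that leaves $U$ meets $\partial U\subseteq\X_r$.
\end{proof}

\begin{theorem}\label{th:sharp1}
Let $0<d\le n$. Consider all problems on $\R^n$ with $f\in\mathcal{C}^\infty$, with nondegenerate equilibria in $\K$, and with a density satisfying \eqref{A} for some $\lambda>\max\{0,\sigma_{n-d}\}$. Over these problems and densities,
\[\sup\dim_HZ=\begin{cases}0,&0<d\le1,\\1,&1<d\le2,\\d,&2<d\le n.\end{cases}\]
\end{theorem}
\begin{proof}
The upper bounds are Theorems \ref{th:one} and \ref{th:gap}. For the lower bounds we use Lemma \ref{le:real} with $\rho=1$ and $\lambda=\dv f$ on $\overline U$. It suffices to arrange $\beta_d>0$ on $\overline U$, since then $\lambda>\sigma_{n-d}$ and $\lambda=\beta_n>0$.

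For $d\le2$ let $U=(-1,1)^n$. If $d\le1$, take $f(x)=x$, so that $Z$ is a point. If $1<d\le2$, take $f(x)=\diag(a,\dots,a,-1)x$ with $a>1/(d-1)$, so that $Z$ is a segment.

Now let $d=m+\kappa$ with an integer $m\ge2$ and $0<\kappa\le1$. We suspend an affine horseshoe. Choose $\log2<\mu<\kappa\chi$, and put
\[\Delta=\diag(\chi,-\mu),\quad Q=[-e^{-\chi},e^{-\chi}]\times[-1,1].\]
Let $c:[0,1]\to\R^2\setminus Q$ be a smooth path from $(\frac12,0)$ to $(0,\frac12e^\mu)$ that is constant near both ends. For each $\vartheta\in[0,1]$ the two rectangles
\[Q_\pm(\vartheta)=e^{\vartheta\Delta}(Q\pm c(\vartheta))\]
are disjoint. Choose a smooth function $\zeta(\vartheta,p)$ equal to $\pm1$ near the tube $\{(\vartheta,p)\mid p\in Q_\pm(\vartheta)\}$, and consider
\[\dot\vartheta=1,\qquad\dot p=V(\vartheta,p)=\Delta p+\zeta(\vartheta,p)e^{\vartheta\Delta}c'(\vartheta).\]
Since $c'=0$ near the ends, this system is smooth on $(\R/\mathbb Z)\times\R^2$. It carries $Q_\pm(0)$ along the tubes. Also, $D_pV=\Delta$ on the closure of a bounded neighborhood $U'$ of the tubes.

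Write $p=(u,v)$. The time-one map sends $Q_\pm(0)$ into $[-1,1]^2$ and acts on $u$ by $u\mapsto e^\chi(u\mp\frac12)$. Let $C$ be the Cantor set generated by the maps $u\mapsto e^{-\chi}u\pm\frac12$. It has dimension $(\log2)/\chi$, and trajectories from $\{0\}\times C\times[-1,1]$ stay in the tubes forever.

For large $\ell$, embed $\overline{U'}$ in $\R^3$ by
\[(\vartheta,u,v)\mapsto\big((\ell+u)\cos2\pi\vartheta,(\ell+u)\sin2\pi\vartheta,v\big).\]
The field $\partial_\vartheta$ becomes a rigid rotation, whose Jacobian is skew-symmetric. In the orthonormal radial, vertical and angular frame, the Jacobian of the image of $V$ is $\diag(\chi,-\mu,0)+O(1/\ell)$.

Add $m-2$ coordinates with $\dot x_i=0$ and $n-m-1$ coordinates with $\dot x_i=\chi x_i$. Let $U$ be the product of the image of $U'$ with $(-1,1)^{n-3}$. For large $\ell$,
\[\beta_d=\kappa\chi-\mu+O(1/\ell)>0\quad\text{on }\overline U,\]
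and there are no equilibria. The set $Z$ contains a diffeomorphic copy of $C\times[0,1]^m$, so $\dim_HZ\ge m+(\log2)/\chi$. This tends to $d$ as $\kappa\chi$ decreases to $\log2$.
\end{proof}

By Corollary \ref{co:dim}, one density with $\lambda>0$ never leaves an exceptional set of full dimension. Two densities can. We need the following version of the Salem--Zygmund theorem \cite{salem}, which is proved in the Appendix.

\begin{lemma}\label{le:lac}
Fix $\gamma\ge3$, and consider the sums
\[S_j(u)=\sum_{0\le i<j}c_i\cos(\gamma^iu+\varphi_i),\quad j\le k,\]
with $u$ uniformly distributed on $[0,1]$. Let $k$, the $c_i$ and the $\varphi_i$ vary along a sequence with $\max_i|c_i|\to0$ and $\frac12\sum_{i<k}c_i^2\to\varsigma^2\in(0,1]$. Then $S_k$ converges in law to the centered normal law of variance $\varsigma^2$. Moreover, for an absolute constant $C_1$ and all $W>0$,
\[\limsup\,\vol\{u\in[0,1]\mid\max_{j\le k}|S_j(u)|>W\}\le C_1W^{-2}.\]
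\end{lemma}

\begin{theorem}\label{th:sharp2}
There are problems on $\R^n$ that satisfy \eqref{B} with $\lambda=0$ and $f,\rho_1,\rho_2\in\mathcal{C}^\infty$, and for which
\begin{enumerate}
\item $\dim_HZ=n$, for any given $n\ge3$;
\item $\Hm^{n,p}(Z)=\infty$ for all $p>2$, for any given $n\ge5$.
\end{enumerate}
\end{theorem}
\begin{proof}
In both parts we use the extension of Lemma \ref{le:real}. Its densities vanish near $\K\setminus\overline U$, so $\lambda=0$ is allowed there as well.

1) The proof of Theorem \ref{th:sharp1} with $d=n$ gives fields $f_j$ with $\dv f_j>0$ on $\overline{U_j}$ and exceptional sets of dimension greater than $n-1/j$. By similarities, place the sets $\overline{U_j}$ inside disjoint open balls that shrink to a point. Let $\zeta_j$ be a cutoff function supported in the $j$th ball and equal to $1$ near $\overline{U_j}$. Put $\eta_j=\min_{\overline{U_j}}\dv f_j$. If $\epsilon_j>0$ decreases fast enough, then
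\[f=\sum_j\epsilon_j\zeta_jf_j,\quad\rho_1=\sum_j\epsilon_j^2\eta_j\zeta_j,\quad\rho_2=\sum_j\epsilon_j\zeta_j\]
are smooth. They satisfy $\dv(\rho_1f)\ge0$ and $\dv(\rho_2f)\ge\rho_1$ on $U=\bigcup_jU_j$, and by continuity on $\overline U$.

2) We proceed in four steps.

\emph{Step 1: the system.} The matrix $A=\left(\begin{smallmatrix}5&3\\3&2\end{smallmatrix}\right)$ acts on the torus $\mathbb T^2=\R^2/\mathbb Z^2$. It has an eigenvalue $\gamma>6$, with an eigenvector $\mathbf e$ whose first entry we normalize to $1/(2\pi)$. Let $\mathcal M$ be the quotient of $\mathbb T^2\times\R$ by $(\xi,\vartheta+1)\sim(A\xi,\vartheta)$. It is a closed orientable $3$-manifold with volume $d\xi\,d\vartheta$.

Let $\zeta\ge0$ be smooth, with support in $(0,1)$ and integral one. Define $\psi$ on $\mathcal M$ by $\psi=\zeta(\vartheta)\cos2\pi\xi_1$ for $0\le\vartheta\le1$. Put $E(z)=e^{-1/z}$ for $z>0$ and $E(z)=0$ otherwise. On $\mathcal M\times\R^2\times\R^{n-5}$ consider the smooth system
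\begin{equation}\label{five}
\begin{cases}
\dot\xi=0,\quad\dot\vartheta=1,\quad\dot z=-z^2E(z),\\
\dot w=(2+2z)E(z)\,w+z\sqrt{E(z)}\,\psi(\xi,\vartheta),
\end{cases}
\end{equation}
in which the last $n-5$ coordinates $x'$ are constant. Its divergence for the product volume is $E$, and $\dot E=-E^2$. Hence $E$ times the field has divergence zero.

Every closed orientable $3$-manifold embeds smoothly in $\R^5$ \cite{hirsch}. The normal bundle is an oriented plane bundle with zero Euler class \cite[Corollary 11.4]{milnor}, so it is trivial. We may therefore identify $\mathcal M\times\R^{n-3}$ with an open subset of $\R^n$. Let $\rho_2$ be the Lebesgue density of the product volume, and let $\rho_1=E\rho_2$. Then
\[\dv(\rho_1f)=0,\qquad\dv(\rho_2f)=\rho_1.\]
We take $U=\{0<z<1,\ |w|<1,\ |x'|<1\}$.

The variable $t=e^{1/z}$ satisfies $\dot t=1$, and we call it the clock. With $v=w\log t$ and $G(t)=t^2\log^3t$, the last equation of \eqref{five} becomes
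\begin{equation}\label{vG}
\frac d{dt}\frac v{G(t)}=\frac\psi{\sqrt t\,G(t)}.
\end{equation}
A trajectory stays in $U$ as long as $|v|<\log t$.

\emph{Step 2: one block of time.} Fix $p>2$. A \emph{segment at clock $t$} is a curve
\[[0,1]\ni u\mapsto(\xi,\vartheta,v)=(\xi_0+u\mathbf e,\,0,\,v_0(u))\]
on which $t$ and $x'$ are constant, $|x'|<1$, $|v_0|\le1$ and $\operatorname{Lip}v_0\le t^{-1/3}$. Given $\Lambda\ge2$, put $k=k(t)=\lceil(\Lambda-1)t\rceil$.

Call an interval $[i\gamma^{-k},(i+1)\gamma^{-k}]\subseteq[0,1]$, with $i$ an integer, \emph{good} if its trajectories stay in $U$ for time $k$ and then form a segment at clock $t+k$, after affine reparametrization. We claim that there are $\Lambda$ and $t_*$ such that, for every segment at a clock $t\ge t_*$, the good intervals have total length at least $\Lambda^{-p}$.

By \eqref{vG}, the value of $v$ after an integer time $j\le k$ is
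\[v_j(u)=\frac{G(t+j)}{G(t)}\big(v_0(u)+S_j(u)\big).\]
Here $S_j$ is as in Lemma \ref{le:lac}, with phases determined by $\xi_0$ and with
\[c_i=\int_0^1\frac{\zeta(\vartheta)\,G(t)\,d\vartheta}{G(t+i+\vartheta)\sqrt{t+i+\vartheta}}\in[0,t^{-1/2}].\]
As $t\to\infty$ we have $G(t+k)/G(t)\to\Lambda^2$ and
\[\frac12\sum_{i<k}c_i^2\to\frac12\int_1^\Lambda r^{-5}\,dr\in\Big[\frac19,\frac18\Big].\]
Centered normal densities with these variances have a common positive lower bound on $[-2,2]$. By Lemma \ref{le:lac}, there is therefore an absolute constant $c_*>0$ such that
\begin{equation}\label{hit}
|v_0(0)+S_k(u)|<\Lambda^{-2}/4
\end{equation}
on a set of measure at least $3c_*\Lambda^{-2}$, once $t$ is large. This is uniform over segments, because the lemma allows arbitrary sequences of phases and $v_0(0)$ ranges over a compact interval.

Choose $\Lambda$ with $c_*\Lambda^{-2}\ge\Lambda^{-p}$, and then $W$ with $C_1W^{-2}<c_*\Lambda^{-2}$. Let $\mathcal G$ be the set where \eqref{hit} holds and $\max_{j\le k}|S_j|\le W$. For large $t$, it has measure at least $2\Lambda^{-p}$, and $|v_k|\le\frac12$ on it. The intervals that meet $\mathcal G$ then have total length at least $2\Lambda^{-p}-\gamma^{-k}\ge\Lambda^{-p}$.

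It remains to check that these intervals are good. Reparametrize one of them by $[0,1]$. For large $t$, each function $v_0+S_j$ then has Lipschitz constant at most $t^{-1/3}\gamma^{-k}+t^{-1/2}\le2t^{-1/2}$. Hence
\[\operatorname{Lip}v_k\le4\Lambda^2t^{-1/2}\le(t+k)^{-1/3}\le\tfrac12,\]
and so $|v_k|\le1$. Since $A^k\mathbf e=\gamma^k\mathbf e$, the image is a segment. At all intermediate times, integer or not, $|v|\le2\Lambda^2(W+2)$, which is less than $\log t$ for large $t$. This proves the claim.

\emph{Step 3: a Cantor set in each segment.} Start from a segment at a clock $t_0\in[t_*,t_*+1]$, where $t_*\ge3$. Apply Step 2 repeatedly, at the clocks $t_{l+1}=t_l+k(t_l)\ge\Lambda t_l$. We obtain nested families of parameter intervals whose intersection corresponds to a subset of $Z$. The intervals of generation $l$ have length $\delta_l=\gamma^{-(t_l-t_0)}$, and $\log(1/\delta_l)\ge\Lambda^l$ for $l\ge1$.

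Divide the mass of each interval equally among its good subintervals. This defines a probability measure $\nu$ that gives mass at most $\Lambda^{pl}\delta_l$ to an interval of generation $l$. Let $I$ be an interval of length $r\in[\delta_{l+1},\delta_l)$, with $l\ge1$. It meets at most $3r/\delta_{l+1}$ intervals of generation $l+1$. Therefore
\begin{equation}\label{frost}
\nu(I)\le3\Lambda^{p(l+1)}r\le3\Lambda^p\,r\log^p(1/r).
\end{equation}
This holds for all $r<\delta_1$, and $\delta_1$ is bounded below uniformly in $t_0$.

\emph{Step 4: integration over segments.} Consider the segments with $\xi_0=u'\mathbf e^\perp$ and constant $v_0$, and flow them forward for a short time $\vartheta\ge0$. Let $y=(u',\vartheta,t_0,v_0,x')$ range over a small closed box $Y\subset\R^{n-1}$. Since $|\mathbf e|<\frac12$, the pair $(u,y)\in[0,1]\times Y$ gives bi-Lipschitz coordinates on a subset of $U$. In these coordinates, every slice of $Z$ with fixed $y$ carries a probability measure satisfying \eqref{frost}.

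Let closed sets $F_i$ with small diameters $r_i$ cover this part of $Z$. For each $y$, the sum of $3\Lambda^pr_i\log^p(1/r_i)$ over the sets $F_i$ that meet the slice is at least one. The projection of $F_i$ to $Y$ has volume at most $r_i^{n-1}$. Integrating over $y$ gives
\[\vol Y\le3\Lambda^p\sum_ir_i^n\log^p(1/r_i).\]
Thus $\Hm^{n,p}(Z)>0$. System \eqref{five} and the set $U$ do not depend on $p$. So this holds for all $p>2$, and hence $\Hm^{n,p}(Z)=\infty$ for all $p>2$.
\end{proof}

\section{Examples}
In this section we give two examples in which the vector field, the sets and the densities are polynomial. Both can be checked by hand.

\begin{example}
On $\R^3$, with $r=|x|$, let
\[f(x)=\diag(3,3,-1)x-r^2x,\]
and let $\X=\{r^2<4\}$, $\X_r=\{7r^4-27r^2+4\le0\}$ and $\X_0=\{r^2<0.1\}$. The strong property fails at the origin. The density $\rho=4-r^2$ satisfies
\[\dv(\rho f)-4\rho\ge7r^4-27r^2+4,\]
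so \eqref{A} holds with $\lambda=4$.

Proposition \ref{pr:one} gives $\vol Z=0$. Since $\sigma_1\le3<\lambda$, Theorem \ref{th:one} gives $\Hm^2(Z)=0$, so almost every point of every surface in $\X_0$ succeeds. Corollary \ref{co:dim} gives $\dim_HZ\le5/3$. The only equilibrium in $\K$ is the origin, which is nondegenerate, so Theorem \ref{th:gap} gives $\dim_HZ\le1$. This is the exact value, since $Z$ contains a segment of the $x_3$-axis.
\end{example}

\begin{example}\label{ex:plane}
This example shows that the exponent in \eqref{moment} is optimal. On $\R^2$ put $r^2=x^2+y^2$ and $q=2-r^2$. For an even $k\ge2$ and $a=2k+2$, let
\[g=\big(-x,\ ay(1-r^2)\big)^\top,\qquad f=x^kg.\]
The polynomial $F=\dv(qg)-2kq$ equals $2$ at the origin and $2x^2+2ay^2$ on the circle $r^2=2$. So for small $\epsilon>0$ it is positive on $\K$, where
\[\X=\{r^2<2\},\quad\X_r=\{(r^2-\epsilon)(r^2-2+\epsilon)\le0\}.\]
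Let $\X_0$ be an open disc centered on the $x$-axis with closure in $\{x>0,\ r^2<\epsilon\}$. The densities $\rho_1=x^kq$ and $\rho_2=q/k$ satisfy
\[\dv(\rho_1f)=x^{2k}F,\qquad\dv(\rho_2f)-\rho_1=x^kF/k.\]
Hence \eqref{B} holds with $\lambda=0$, and $\X_0\subseteq\Rs_c$ for some $c>0$.

A trajectory from $(x_0,y_0)\in\X_0$ satisfies
\begin{align*}
x(t)&=x_0(1+kx_0^kt)^{-1/k},\\
|y(t)|&\le|y_0|(1+kx_0^kt)^{a/k}.
\end{align*}
It can hit the target only when $y(t)^2\ge\epsilon-x_0^2$. Thus $\tau\ge c'|y_0|^{-k/a}$ for some $c'>0$ and all small $|y_0|$. Consequently,
\[\int_{\X_0}\tau^p\,dx\,dy=\infty\quad\text{for }p\ge2+2/k.\]
As $k$ is arbitrary, \eqref{B} guarantees no moment of order above $2$.

On the line $y=0$ we have $\tau=\infty$ for initial states in $\X_0$, while $J_t=(1+kx_0^kt)^{1+1/k}$ grows only polynomially. By Lemma \ref{le:jac}, no $\mathcal{C}^1$ density satisfies \eqref{A} with $\lambda>0$. So two polynomial densities verify a problem that one density with a positive multiplier cannot.
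\end{example}

\section{Conclusion}
In this paper we measured the set of initial states that a Lyapunov density leaves unverified. With one density, the multiplier moves the guarantee along a scale of Hausdorff measures from the weak to the strong property, and we found the worst-case dimension at every level for systems with nondegenerate equilibria. With two densities, the exceptional set can have full dimension when $n\ge3$. What remains is a second-moment bound on the hitting time and a gain of two logarithms over Lebesgue measure.

Some cases remain open. We have shown the power of the logarithm to be optimal only for $n\ge5$, and the examples of full dimension are smooth but not polynomial. We also do not know whether Theorem \ref{th:gap} holds with degenerate equilibria.

\begin{thebibliography}{99}
\bibitem{araujo} V. Ara\'ujo. Sinks and sources for $C^1$ dynamics whose Lyapunov exponents have constant sign. arXiv:1806.05245.
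\bibitem{douady} A. Douady and J. Oesterl\'e. Dimension de Hausdorff des attracteurs. \emph{C. R. Acad. Sci. Paris}, 290:1135--1138, 1980.
\bibitem{gan} S. Gan and D. Yang. Morse--Smale systems and horseshoes for three dimensional singular flows. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, 51:39--112, 2018.
\bibitem{hartman} P. Hartman and C. Olech. On global asymptotic stability of solutions of differential equations. \emph{Trans. Amer. Math. Soc.}, 104:154--178, 1962.
\bibitem{hirsch} M. W. Hirsch. The imbedding of bounding manifolds in Euclidean space. \emph{Ann. of Math.}, 74:494--497, 1961.
\bibitem{kaplan} J. L. Kaplan, J. Mallet-Paret, and J. A. Yorke. The Lyapunov dimension of a nowhere differentiable attracting torus. \emph{Ergodic Theory Dynam. Systems}, 4:261--281, 1984.
\bibitem{karabacak} \"O. Karabacak, R. Wisniewski, and J. Leth. On the almost everywhere stability of discrete-time dynamical systems. arXiv:1609.07539.
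\bibitem{leonov} G. A. Leonov and V. A. Boichenko. Lyapunov's direct method in the estimation of the Hausdorff dimension of attractors. \emph{Acta Appl. Math.}, 26:1--60, 1992.
\bibitem{li} M. Y. Li and J. S. Muldowney. On R. A. Smith's autonomous convergence theorem. \emph{Rocky Mountain J. Math.}, 25:365--379, 1995.
\bibitem{masubuchi} I. Masubuchi and T. Kikuchi. Lyapunov density criteria for time-varying and periodically time-varying nonlinear systems with converse results. \emph{SIAM J. Control Optim.}, 59:223--241, 2021.
\bibitem{matveev} A. Matveev and A. Pogromsky. Contraction theory: Hausdorff--Riemann measures as set-based Lyapunov functions. arXiv:2603.02797.
\bibitem{milnor} J. W. Milnor and J. D. Stasheff. \emph{Characteristic Classes}. Princeton University Press, 1974.
\bibitem{noack} A. Noack and V. Reitmann. Hausdorff dimension estimates for invariant sets of time-dependent vector fields. \emph{Z. Anal. Anwend.}, 15:457--473, 1996.
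\bibitem{parker} J. P. Parker and D. Goluskin. Computation of attractor dimension and maximal sums of Lyapunov exponents using polynomial optimization. arXiv:2510.14870.
\bibitem{pliss} V. A. Pliss. On a conjecture of Smale. \emph{Differ. Uravn.}, 8:268--282, 1972.
\bibitem{prajna} S. Prajna and A. Rantzer. Convex programs for temporal verification of nonlinear dynamical systems. \emph{SIAM J. Control Optim.}, 46:999--1021, 2007.
\bibitem{rantzer} A. Rantzer. A dual to Lyapunov's stability theorem. \emph{Systems Control Lett.}, 42:161--168, 2001.
\bibitem{salem} R. Salem and A. Zygmund. On lacunary trigonometric series. \emph{Proc. Natl. Acad. Sci. USA}, 33:333--338, 1947.
\bibitem{shafikov} R. Shafikov and C. Wolf. Stable sets, hyperbolicity and dimension. \emph{Discrete Contin. Dyn. Syst.}, 12:403--412, 2005.
\bibitem{smith} R. A. Smith. Some applications of Hausdorff dimension inequalities for ordinary differential equations. \emph{Proc. Roy. Soc. Edinburgh Sect. A}, 104:235--259, 1986.
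\bibitem{xue} B. Xue. Reach-avoid verification using Lyapunov densities. arXiv:2302.02777.
\end{thebibliography}

\section*{Appendix}
We prove Lemma \ref{le:lac}. The arguments are classical. We include them because the frequencies are not integers and the phases vary.

Put $\bar c=\max_i|c_i|$ and $X_i=\cos(\gamma^iu+\varphi_i)$. For $i>j$ we have $\gamma^i\pm\gamma^j\ge\gamma^i/2$, so $|\int_0^2X_iX_j\,du|\le4\gamma^{-i}$. The same holds with all frequencies and phases doubled. Hence, for $m=1,2$ and real numbers $d_i$,
\begin{equation}\label{orth}
\int_0^2\Big(\sum_id_i\cos m(\gamma^iu+\varphi_i)\Big)^2du\le C\sum_id_i^2,
\end{equation}
with an absolute constant $C$.

For $u\in[0,1]$ and $j\le k$, a termwise comparison gives
\begin{align*}
&\Big|S_j(u)-\gamma^j\int_u^{u+\gamma^{-j}}S_k\Big|\\
&\qquad\le\bar c\sum_{i<j}\gamma^{i-j}+2\bar c\sum_{i\ge j}\gamma^{j-i}\le4\bar c.
\end{align*}
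So $\max_j|S_j|$ is at most $4\bar c$ plus the Hardy--Littlewood maximal function of $S_k\mathbf 1_{[0,2]}$. The second assertion follows from the $L^2$ maximal inequality, \eqref{orth} and Chebyshev's inequality.

For the first assertion, fix $\omega\in\R$ and let $P=\prod_{i<k}(1+\mathrm i\omega c_iX_i)$. Then $|P|\le\exp(\frac12\omega^2\sum_ic_i^2)$ stays bounded, and
\[P-1=\sum_{j<k}\mathrm i\omega c_jX_j\prod_{i<j}(1+\mathrm i\omega c_iX_i).\]
The $j$th term is a sum of exponentials whose frequencies have modulus at least $\gamma^j/2$. Once $|\omega|\bar c\le1$, the moduli of their coefficients add up to at most $|\omega|\bar c\,2^j$. The integral of this term over $[0,1]$ is thus at most $4|\omega|\bar c\,(2/\gamma)^j$ in modulus. Hence $\int_0^1P\,du\to1$.

By Taylor's formula,
\[e^{\mathrm i\omega S_k}=P\exp\Big(-\frac{\omega^2}2\sum_{i<k}c_i^2X_i^2+O(\bar c)\Big).\]
By \eqref{orth} with $m=2$ and $d_i=c_i^2/2$, the sum $\sum_ic_i^2X_i^2$ tends to $\varsigma^2$ in $L^2$. Therefore $\int_0^1e^{\mathrm i\omega S_k}\,du\to e^{-\omega^2\varsigma^2/2}$, and L\'evy's continuity theorem completes the proof.

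\end{document}
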